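# On an Elementary Proof of the Generalization Bound for Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi and Girosi bounded the generalization error of Gaussian Radial Basis Function networks in terms of the number of nodes and the number of examples. We give a complete proof of their theorem in about a page. The residual of every network is an average, with bounded weights, of one fixed family of bounded functions. Jensen's inequality then reduces uniform convergence over all networks to the exponential bound for a single function. No covering numbers, symmetrization, martingales or vector-valued concentration inequalities are used. The resulting bound is stronger than the original one, since its estimation term depends neither on the number of nodes nor on the input dimension.

## 1 Introduction

A learner who fits a network to noisy examples can miss the target for two reasons. The network may be too small to represent it, which causes an *approximation error*. The examples may be too few to single out a good network, which causes an *estimation error*. For Gaussian Radial Basis Function networks with $n$ nodes, trained on $l$ examples in $k$ dimensions, Niyogi and Girosi [13] showed that with probability greater than $1-\delta$ the total error is at most

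$$O\left(\frac1n\right)+O\left(\left[\frac{nk\ln(nl)-\ln\delta}{l}\right]^{1/2}\right).$$

The first term comes from a short sampling argument. The work lies in the second, which requires the empirical risk to be close to the expected risk for infinitely many networks at once. In [13] this is obtained from the uniform convergence theory of Pollard [19] and Haussler [6], through a chain of ten claims. Later methods are shorter. One can use Rademacher averages [3], or embed the networks in a Hilbert space and use concentration for random vectors [17]. Both methods rest on martingale inequalities. This leads us to the following question.

*Can the theorem be proved with no more probability than one needs to estimate the mean of a single bounded random variable?*

We show that it can. A Gaussian is an average of waves, and moving its center changes their phases but not the distribution of their frequencies. The supremum over networks is therefore dominated by one fixed average over frequencies, and averages are easy to control.

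The paper is organized as follows. Section 2 fixes the definitions and section 3 specializes them to Radial Basis Functions. Section 4 states the theorem, which is proved in appendix B. Section 5 contains remarks, a comparison with the known proofs, and the sources of the ideas used. Section 6 draws some consequences and section 7 concludes.

## 2 Definitions and Statement of the Problem

We use the setting of [13]. The symbols needed in the proof are listed in appendix A.

### 2.1 The Expected Risk and the Empirical Risk

Let $P$ be a probability distribution on $R^k\times[-M,M]$, where $M>0$. The data set $D_l=\{(\mathbf x_i,y_i)\}_{i=1}^l$ consists of $l$ independent draws from $P$. The *expected risk* and the *empirical risk* of a bounded measurable function $f$ are

$$I[f]=E[(y-f(\mathbf x))^2],\qquad I_{\rm emp}[f]=\frac1l\sum_{i=1}^l(y_i-f(\mathbf x_i))^2 .$$

The *regression function* is $f_0(\mathbf x)=E[y|\mathbf x]$. Conditioning on $\mathbf x$ gives $E[(y-f_0)(f_0-f)]=0$, and so

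$$I[f]=I[f_0]+\|f_0-f\|^2_{L^2(P)} . \tag{1}$$

### 2.2 Splitting the Generalization Error

Given a class $H_n$ of bounded measurable functions, the learner returns a minimizer $\hat f_{n,l}$ of $I_{\rm emp}$ over $H_n$. Its *generalization error* is $\|f_0-\hat f_{n,l}\|^2_{L^2(P)}$, which we split in the usual way.

**Statement 2.1** *If $|I_{\rm emp}[f]-I[f]|\le\omega$ for all $f\in H_n$, then for every $g\in H_n$*

$$\|f_0-\hat f_{n,l}\|^2_{L^2(P)}\le\|f_0-g\|^2_{L^2(P)}+2\omega .$$

**Proof:** We have $I[\hat f_{n,l}]\le I_{\rm emp}[\hat f_{n,l}]+\omega\le I_{\rm emp}[g]+\omega\le I[g]+2\omega$. Subtract $I[f_0]$ and use eq. (1). □

The minimum need not be attained. If $\hat f_{n,l}$ only comes within $\eta$ of the infimum of $I_{\rm emp}$, the same proof adds $\eta$ to the bound, here and in theorem 4.1.

## 3 The Problem for Radial Basis Functions

Fix a Gaussian $G(\mathbf x)=Ve^{-\|\mathbf x\|^2/(2\sigma^2)}$ with $V,\sigma>0$. As in eqs. (11) and (12) of [13], the class of targets is

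$$\mathcal F=\Big\{f:\ f(\mathbf x)=\int G(\mathbf x-\mathbf t)\,d\lambda(\mathbf t),\quad |\lambda|(R^k)\le M\Big\},$$

where $\lambda$ is a signed Borel measure and $|\lambda|$ is its total variation. The class of networks with $n$ nodes is

$$H_n=\Big\{f:\ f(\mathbf x)=\sum_{i=1}^n\beta_iG(\mathbf x-\mathbf t_i),\quad \sum_{i=1}^n|\beta_i|\le M,\quad \mathbf t_i\in R^k\Big\}.$$

Taking $\lambda$ to be a sum of point masses shows that $H_n\subset\mathcal F$. We assume that $f_0\in\mathcal F$. The distribution of $\mathbf x$ is arbitrary, and the centers range over all of $R^k$.

## 4 Main Result

**Theorem 4.1** *Let $f_0\in\mathcal F$, $0<\delta<1$ and $K=M(1+2V)$. For any $k,l\ge1$, with probability greater than $1-\delta$, the following holds for all $n\ge1$:*

$$\|f_0-\hat f_{n,l}\|^2_{L^2(P)}\le\frac{M^2V^2}{n}+2K^2\left[\frac{8\ln(2/\delta)}{l}\right]^{1/2}. \tag{2}$$

*In particular, with constants that depend only on $M$ and $V$,*

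$$\|f_0-\hat f_{n,l}\|^2_{L^2(P)}\le O\left(\frac1n\right)+O\left(\left[\frac{nk\ln(nl)-\ln\delta}{l}\right]^{1/2}\right). \tag{3}$$

**Proof:** See appendix B. □

Inequality (3) is theorem 4.1 of [13], under the same hypotheses.

## 5 Remarks

### 5.1 Observations on the Main Result

- Beyond basic measure theory, the proof takes three facts for granted: the characteristic function of the normal distribution, Jensen's inequality and Markov's inequality. Even the exponential bound for a single function is derived.

- The estimation errors of all members of $\mathcal F$ are dominated by a multiple of one random variable, the $Z$ of eq. (6). Its definition involves no network. This is why no union bound is needed and why $n$ does not appear in the second term of (2).

### 5.2 Extensions

- The only property of $G$ that we use is that $G(\mathbf x)=V\,E_{\boldsymbol\xi}[\cos(\boldsymbol\xi\cdot\mathbf x)]$ for some random vector $\boldsymbol\xi$. By Bochner's theorem, every continuous real positive definite function with $G(0)=V$ has this form. The proof therefore applies unchanged to anisotropic Gaussians, to $e^{-\|\mathbf x\|}$ and to inverse multiquadrics.

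- The argument does use the squared loss and a basis function fixed in advance. Both are hypotheses of the original theorem (see sections 3 and 5.2 of [13]). We make no claim about trainable widths, or about the later journal version [14], which treats Sobolev classes of targets.

### 5.3 Connections with Other Results

- The simplest earlier arguments we know that yield the theorem are the two below. Both give (2) up to constants, so we claim the simplification of the proof and not the improved rate. Both begin by showing that $G$ is positive definite and placing $\mathcal F$ in a ball of its reproducing kernel Hilbert space.

  1. The *Rademacher argument* [3] applies McDiarmid's inequality [12] to $\sup_f|I_{\rm emp}[f]-I[f]|$. It then symmetrizes with a second sample, removes the square by the contraction principle, and bounds the Rademacher average of the ball. See [1, 15] for related analyses of norm-constrained networks and kernel estimators.

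  2. The *Hilbert space argument* expands the square, which reduces the problem to the deviations of an empirical mean vector and an empirical covariance operator. These are bounded by a second moment computation followed by McDiarmid's inequality, or by the martingale inequality of Pinelis [17]. A recent instance is [4, lemmas B.8 and B.9]. Lanthaler and Nelsen [10, appendix D.2] also expand the square, for random feature models, and combine this with symmetrization and concentration in a Banach space.

- The second argument is the closest to ours, and the two can be compared step by step. Our claim B.2 is essentially the usual computation showing that $G$ is positive definite. Our claim B.3 is the scalar estimate from which McDiarmid's inequality is itself proved. So the earlier arguments, written out in full, already contain steps like these. What they need in addition (the Hilbert space and its operators, the separate bound on the expected deviation, and the martingale) is replaced here by the triangle inequality (6) and one use of Jensen's inequality in (7).

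- Each ingredient has a history. Claim B.1 is Maurey's sampling argument [18], related to the work of Jones [8] and Barron [2] and applied to Radial Basis Functions by Girosi and Anzellotti [5]. Averages of random waves with bounded weights are the function classes of Rahimi and Recht [20, 21]. Parzen [16] bounded a supremum over translates by a Fourier integral to prove uniform consistency of kernel density estimates. Claim B.3 is due to Hoeffding [7], who also used Jensen's inequality, in his section 5, to pass exponential bounds to convex combinations of dependent averages. Our contribution is to combine these devices so that they bound the squared-loss estimation error directly. We have not seen this done elsewhere.

- Krzyżak and Linder [9] and Lei, Ding and Zhang [11] study Radial Basis Function networks by complexity regularization and by local Rademacher averages. They aim at broader classes or faster rates, and both retain covering numbers.

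## 6 Implications of the Theorem in Practice

### 6.1 Rate of Growth of $n$

For fixed $\delta$, the bound (2) tends to zero whenever $n$ and $l$ both tend to infinity, at any relative speed. This includes the case $n=l$, which (3) leaves undecided (see figure 3 of [13]). The constraint $\sum_i|\beta_i|\le M$ suffices to control the estimation error.

### 6.2 Choice of $n$ and $l$

An error of at most $\epsilon$ is guaranteed with confidence $1-\delta$ as soon as

$$n\ge\frac{2M^2V^2}{\epsilon},\qquad l\ge\frac{128K^4\ln(2/\delta)}{\epsilon^2}.$$

For a given $l$, any $n\ge\sqrt l$ gives an error $O(l^{-1/2})$. The best choice of $n$ in (3) gives $O((k\ln l/l)^{1/3})$.

## 7 Conclusion

The bound of Niyogi and Girosi follows from two averaging arguments. The target is an average over centers, and sampling the centers bounds the approximation error. The residual is an average over frequencies, and Jensen's inequality applied to the frequencies bounds the estimation error.

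## A Notations

- $E$: expectation over one example $(\mathbf x,y)$ drawn from $P$.
- $E_D$, $\Pr$: expectation and probability over the data set.
- $E_{\boldsymbol\xi}$, $E_w$, $E_{w,w'}$: expectations over auxiliary random variables, independent of the data.
- $K$: the constant $M(1+2V)$.
- $\Delta[h]$: the deviation of the empirical mean of a function $h(\mathbf x,y)$ from its true mean,

$$\Delta[h]=\frac1l\sum_{i=1}^l h(\mathbf x_i,y_i)-E[h].$$

## B Proof of the Main Theorem

We bound the approximation error, then the estimation error, and then combine the two. All integrands below are bounded and jointly measurable and all measures are finite, so Fubini's theorem justifies every exchange of integrals.

### B.1 Bounding the approximation error

**Claim B.1** *For every $n\ge1$ there is a $g\in H_n$ with $\|f_0-g\|^2_{L^2(P)}\le M^2V^2/n$.*

**Proof:** Let $\lambda$ represent $f_0$, and let $m=|\lambda|(R^k)\le M$. If $m=0$, take $g=0$. Otherwise write $d\lambda=\rho\,d|\lambda|$ with $\rho=\pm1$, draw $\mathbf t_1,\dots,\mathbf t_n$ independently from $|\lambda|/m$, and set

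$$g(\mathbf x)=\frac1n\sum_{i=1}^n m\,\rho(\mathbf t_i)\,G(\mathbf x-\mathbf t_i).$$

Then $g\in H_n$. For fixed $\mathbf x$, the $n$ summands are independent, have mean $f_0(\mathbf x)$, and are at most $MV$ in absolute value. Hence $(g(\mathbf x)-f_0(\mathbf x))^2$ has mean at most $M^2V^2/n$. Integrating over $\mathbf x$, the same is true of $\|f_0-g\|^2_{L^2(P)}$, so some choice of the centers satisfies the claim. □

### B.2 Bounding the estimation error

We first write all residuals as averages of the same functions.

**Claim B.2** *There are a random index $w$ and functions $\phi_w:R^k\times[-M,M]\to[-1,1]$ with the following property. For every $f\in\mathcal F$ there is a weight $a_f$, with $|a_f(w)|\le K$, such that*

$$y-f(\mathbf x)=E_w[a_f(w)\,\phi_w(\mathbf x,y)]\qquad\text{for all }(\mathbf x,y). \tag{4}$$

**Proof:** Let $\boldsymbol\xi\in R^k$ have independent normal coordinates with mean $0$ and variance $\sigma^{-2}$. Its characteristic function gives $G(\mathbf x-\mathbf t)=V\,E_{\boldsymbol\xi}[\cos(\boldsymbol\xi\cdot\mathbf x-\boldsymbol\xi\cdot\mathbf t)]$. Expanding the cosine and integrating against a measure $\lambda$ that represents $f$, we obtain

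$$y-f(\mathbf x)=E_{\boldsymbol\xi}\Big[M\,\frac yM-V A_f(\boldsymbol\xi)\cos(\boldsymbol\xi\cdot\mathbf x)-V B_f(\boldsymbol\xi)\sin(\boldsymbol\xi\cdot\mathbf x)\Big], \tag{5}$$

where $A_f(\boldsymbol\xi)=\int\cos(\boldsymbol\xi\cdot\mathbf t)\,d\lambda(\mathbf t)$ and $B_f(\boldsymbol\xi)=\int\sin(\boldsymbol\xi\cdot\mathbf t)\,d\lambda(\mathbf t)$ lie in $[-M,M]$. Now choose one of the three terms at random. That is, let $w=(\boldsymbol\xi,j)$, with $j$ independent of $\boldsymbol\xi$, as in the following table.

| $j$ | probability | $\phi_w(\mathbf x,y)$ | $a_f(w)$ |
|---|---|---|---|
| 1 | $1/(1+2V)$ | $y/M$ | $(1+2V)M$ |
| 2 | $V/(1+2V)$ | $\cos(\boldsymbol\xi\cdot\mathbf x)$ | $-(1+2V)A_f(\boldsymbol\xi)$ |
| 3 | $V/(1+2V)$ | $\sin(\boldsymbol\xi\cdot\mathbf x)$ | $-(1+2V)B_f(\boldsymbol\xi)$ |

Then (5) is exactly (4), and only the last column depends on $f$. □

Next comes the exponential bound for a single function.

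**Claim B.3** *If $h$ is measurable, $|h|\le1$ and $s>0$, then $E_D\big[e^{sl|\Delta[h]|}\big]<2e^{2ls^2}$.*

**Proof:** The variable $u=h-E[h]$ has mean zero and lies in $[-2,2]$. On this interval convexity gives $e^{\pm su}\le\cosh 2s\pm\frac u2\sinh 2s$, so $E[e^{\pm su}]\le\cosh 2s\le e^{2s^2}$. Since $l\Delta[h]$ is a sum of $l$ independent copies of $u$, we get $E_D[e^{\pm sl\Delta[h]}]\le e^{2ls^2}$. Finally, $e^{|v|}<e^v+e^{-v}$ for every real $v$. □

These two claims give uniform convergence.

**Claim B.4** *With probability greater than $1-\delta$,*

$$|I_{\rm emp}[f]-I[f]|\le K^2\left[\frac{8\ln(2/\delta)}{l}\right]^{1/2}\qquad\text{for all }f\in\mathcal F .$$

**Proof:** Let $w'$ be an independent copy of $w$. Squaring (4) gives

$$(y-f(\mathbf x))^2=E_{w,w'}\big[a_f(w)\,a_f(w')\,\phi_w(\mathbf x,y)\,\phi_{w'}(\mathbf x,y)\big].$$

Apply $\Delta$ to both sides. For every data set and every $f\in\mathcal F$,

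$$|I_{\rm emp}[f]-I[f]|=\Big|E_{w,w'}\big[a_f(w)\,a_f(w')\,\Delta[\phi_w\phi_{w'}]\big]\Big|\le K^2Z,\qquad Z\equiv E_{w,w'}\big|\Delta[\phi_w\phi_{w'}]\big| . \tag{6}$$

The variable $Z$ depends on the data but not on $f$. For $s,\epsilon>0$ we apply in turn Markov's inequality, Jensen's inequality for $E_{w,w'}$, and claim B.3 with $h=\phi_w\phi_{w'}$:

$$\Pr(Z>\epsilon)\le e^{-sl\epsilon}\,E_D\big[e^{slZ}\big]\le e^{-sl\epsilon}\,E_{w,w'}E_D\big[e^{sl|\Delta[\phi_w\phi_{w'}]|}\big]<2e^{2ls^2-sl\epsilon}. \tag{7}$$

With $s=\epsilon/4$ the right side is $2e^{-l\epsilon^2/8}$, which equals $\delta$ for $\epsilon=[8\ln(2/\delta)/l]^{1/2}$. □

### B.3 Bounding the generalization error

Suppose that the event of claim B.4 occurs. Since $H_n\subset\mathcal F$, statement 2.1 applies for every $n$, with $\omega=K^2[8\ln(2/\delta)/l]^{1/2}$ and with the network $g$ of claim B.1. This gives (2).

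If $nl\ge2$, then $\ln(2/\delta)\le nk\ln(nl)-\ln\delta$, and (3) follows. If $n=l=1$, then $[\ln(2/\delta)]^{1/2}\le 1/n+[-\ln\delta]^{1/2}$, and (3) follows again. This proves theorem 4.1. □
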